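# Self-Controlled Case Series under Time-Varying Confounding: A Zero–One Law for PAC-Causal Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-controlled case series (SCCS) cancels confounders that are constant in time, but not confounders that vary. A bound on the strength of the latter is usually expected to give only bounds on the effect. We determine, for every binary exposure design, when it gives more. Each person may have their own baseline risk curve, with no smoothness or low-rank structure, subject to a sensitivity bound Γ. We prove a zero–one law: either arbitrarily weak confounding destroys identification, or the effect is PAC-Causal (PACC) learnable for every finite Γ. The first alternative holds exactly when exposure is a bounded Boolean combination of matches between labels of people and labels of times. We then show that identification strength controls the sample size, although the nuisance generally cannot be estimated. For Γ < 2 we obtain matching bounds in terms of one explicit function of the design.

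## 1 Introduction

The SCCS is a standard design in vaccine and drug safety (Farrington, 1995). It compares exposed and unexposed time within a person, so fixed traits drop out. Its main weakness is unmeasured confounding that changes over time: a person's changing health can affect both when they are treated and when an event occurs.

Wei, Jha and Page (2025) introduced PACC learnability and found the SCCS sample complexity when baseline risk is constant. They asked when PACC learnability admits a necessary and sufficient characterization, and whether the nuisance term in their general bound is unavoidable. We take up both questions for the confounded design: **if every person has an unknown baseline curve related to their exposure, for which designs can the effect be learned, and from how many cases?**

Existing methods cover parts of this problem. They remove a time trend shared by everyone, impose structure on individual trends, or report a range of effects compatible with a sensitivity bound. We know of no earlier characterization of the designs for which that range collapses to a point.

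We make three contributions.

1. We characterize learnability by a combinatorial property of the design. The answer does not depend on the strength of confounding (Theorem 1).
2. We bound the sample complexity by identification strength alone, with no target or nuisance term. The learner knows neither the exposure distribution nor the age effect (Theorem 2).
3. For Γ < 2 we compute the sample complexity of every design up to constants (Theorem 3). Parametric, polynomial, exponential and infinite sample complexities all occur.

## 2 Learnability under Time-Varying Confounding

The target is a log relative incidence $\beta\in[-B,B]$. Throughout, $0<\epsilon\le\min(1/50,B/3)$ and $0<\delta\le1/8$. Spaces are standard Borel, learners may randomize, and $1/0=\infty$.

For a model class, $n^*(\epsilon,\delta)$ is the least sample size at which some learner is $\epsilon$-accurate with probability $1-\delta$ under every model. The class is *PACC learnable* if $n^*$ is always finite. The *identification strength* $S(\epsilon)$ is the infimum of the squared Hellinger distance $h^2=1-\int\sqrt{dP\,dP'}$ over pairs of models whose effects differ by more than $\epsilon$. The two-point bound (Wei et al., 2025, Proposition 1) states that

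$$n^*(\epsilon,\delta)\gtrsim \log(1/\delta)/S(2\epsilon)\qquad\text{if }S(2\epsilon)<1/2.\tag{1}$$

### 2.1 Model setup

Each case contributes an exposure history $X$ and one event time $T$. The exposure kernel $\chi(x,t)=x(t)\in\{0,1\}$ is jointly measurable.

A person has event intensity $\nu e^{\beta X(t)}\Psi_U(dt)$. Here $\nu$ is a frailty and the probability measure $\Psi_U$ is the person's baseline curve. Both are unobserved and may depend on $X$. In the rare-event limit a case has the law

$$P(dx,dt)\ \propto\ e^{\beta x(t)}\int G_u(dx)\,\Psi_u(dt)\,\mu(du),\tag{2}$$

where $\mu(du)G_u(dx)$ is the $\nu$-weighted law of $(U,X)$. We take (2) as the model. The integral is the *no-effect law*, and $G_0,\Psi_0$ denote its marginals.

**Definition 1 (Confounding strength).** A model has strength at most $\Gamma$ if $dG_u/dG_0$ and $d\Psi_u/d\Psi_0$ take values in $[1/\Gamma,\Gamma]$ for every $u$.

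A *design* is a pair $(G,\Psi)$ of laws on histories and times. Its class $\mathcal M_\Gamma$ consists of all models of strength at most $\Gamma$ for which $dG_0/dG$ and $d\Psi_0/d\Psi$ take values in $[1/(2\Gamma),2\Gamma]$. We write $n^*_\Gamma$ and $S_\Gamma$ for this class, and put $\rho=(\Gamma-1)^2$.

At $\Gamma=1$ this is the SCCS with an unknown common age effect. If that effect is also uniform, conditioning on $X$ gives the model of Wei et al.

Our lower bounds hold even when the design is known. Our learners are *design-blind*: they receive only the data and $(\Gamma,B,\epsilon,\delta)$.

### 2.2 Two descriptions of a design

**Residual contrast.** For a compact interval $J$, let $\mathcal B(J)$ be the set of mixtures $\int g_\omega(x)\lambda_\omega(t)\,\pi(d\omega)$, where $\pi$ is a probability measure and $g_\omega,\lambda_\omega$ take values in $J$. Put $\mathcal K=\mathcal B([-1,1])$. Up to scale, $\mathcal K$ consists of the person-by-time patterns that a bounded confounder can produce.

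**Definition 2 (Residual contrast).** For $r\ge0$,

$$\kappa(r)=\min_{F\in r\mathcal K,\ a,\ b}\ \big\|\chi(x,t)-a(x)-b(t)-F(x,t)\big\|^2_{L^2(G\otimes\Psi)}.$$

This is the exposure variation left after removing person effects, time effects and confounding of size $r$.

**Label structure.** An *equality matrix* has entries $\mathbf 1\{\ell(i)=\ell'(j)\}$ for some labelings $\ell,\ell'$ of its rows and columns. There is no limit on the number of labels.

**Definition 3 (Label design).** A design is a *label design* if there is a $k$ with the following property. For every $m$, if $X_1,\dots,X_m\sim G$ and $T_1,\dots,T_m\sim\Psi$ are independent, then almost surely the matrix $M_{ij}=X_i(T_j)$ is an entrywise Boolean function of $k$ equality matrices.

A design whose exposure can change only at finitely many fixed dates is a label design. So is one that exposes each person in one of countably many disjoint calendar cells.

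### 2.3 Main results

**Theorem 1 (Zero–one law).** *For every design, the following are equivalent.*

1. *It is not a label design.*
2. *$\kappa(r)>0$ for every $r$.*
3. *The effect is identified in $\mathcal M_\Gamma$ for some $\Gamma>1$.*
4. *The effect is PACC learnable over $\mathcal M_\Gamma$, by a design-blind learner, for every $\Gamma<\infty$.*

A design that withstands any time-varying confounding at all therefore withstands every bounded amount. Stronger confounding only raises the number of cases required.

**Theorem 2 (No nuisance term).** *For every $\Gamma\ge1$ there are $\Gamma'\ge\Gamma$ and $c>0$ such that, for every design,*

$$\frac{\log(1/\delta)}{S_\Gamma(2\epsilon)}\ \lesssim\ n^*_\Gamma(\epsilon,\delta)\ \lesssim\ \frac{\log(1/\delta)}{S_{\Gamma'}(c\epsilon)}.$$

*A design-blind learner attains the upper bound. All constants, including $\Gamma'$, depend only on $(\Gamma,B)$.*

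The general bound of Wei et al. requires estimating the nuisance to Hellinger accuracy of order $\sqrt{S(\epsilon)}$. When $\Psi$ is nonatomic, the age effect here is an arbitrary bounded density and has no uniformly consistent Hellinger estimate. Theorem 2 shows that this cost is avoidable.

**Theorem 3 (Sample complexity of every design).** *Fix $\bar\Gamma<2$. For every $\Gamma\in[1,\bar\Gamma]$ and every design,*

$$\frac{\log(1/\delta)}{\epsilon^2\,\kappa(c\rho/\epsilon)}\ \lesssim\ n^*_\Gamma(\epsilon,\delta)\ \lesssim\ \frac{\log(1/\delta)}{\epsilon^2\,\kappa(C\rho/\epsilon)}.$$

*A design-blind learner attains the upper bound. All constants depend only on $(\bar\Gamma,B)$.*

The range $\Gamma<2$ lets a person's baseline, relative to the population curve, vary by a factor of almost four. Complete proofs are in the appendices.

## 3 The Learner and the Structure Theorem

**Weights from the broken sample.** Given $m$ cases, form $M_{ij}=X_i(T_j)$. The diagonal records the exposure at each actual event. For matrices, let

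$$\langle A,F\rangle=m^{-2}\sum_{ij}A_{ij}F_{ij},\qquad \|A\|_2^2=\langle A,A\rangle,\qquad \|A\|_\square=\max_{K\in\mathcal K}\langle A,K\rangle.$$

We use the same notation for kernels. Products and exponentials are entrywise, and $F_m$ denotes the matrix $(F(X_i,T_j))_{ij}$.

Fix $\varrho\in(0,1]$ and a class $\mathcal L$ of the form $\mathcal B(J)$ or $1+\mathcal B(J)$. Let $A$ be the solution of least $\|\cdot\|_2$ norm to

$$\text{maximize}\quad s(A)=\min_{L\in\mathcal L}\langle A,ML\rangle\qquad\text{subject to}\quad \varrho\|A\|_\square+\|A\|_2/\sqrt m\le1.\tag{3}$$

The constraint limits confounding bias and noise, and the objective is the worst-case signal. Permuting the rows or columns of $M$ permutes those of $A$ in the same way. We call such a matrix *equivariant*: it is computed without knowing which event time belongs to which person.

The pairing is used only through the diagonal:

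$$\Phi(\theta)=\frac1m\sum_iA_{ii}e^{-\theta M_{ii}}-\langle A,1\rangle,\qquad \hat s=\frac1m\sum_iA_{ii}M_{ii}.$$

We estimate $\beta$ by making $|\Phi|$ small. Because $M$ is binary,

$$\Phi(\theta)-\Phi(\beta)=\hat s\,(e^{-\theta}-e^{-\beta}).\tag{4}$$

Although $m^2$ weights are fitted to $m$ cases, equivariance prevents overfitting (Lemma 3).

**Why strength does not matter.** This learner succeeds unless $\chi L\in r\mathcal K$ for some positive baseline kernel $L$ and some finite $r$. If $L$ is near 1, a geometric series lets us divide by it and conclude that $\chi$ itself lies in a multiple of $\mathcal K$. Under strong confounding that series can diverge. The next theorem replaces the division.

Call a binary matrix $M$ *$C$-certified* if there are Hilbert-space vectors with $\|a_i\|\le1$ and $\|b_j\|\le C$ such that

$$\langle a_i,b_j\rangle\ge1\ \text{ when }M_{ij}=1,\qquad \langle a_i,b_j\rangle=0\ \text{ when }M_{ij}=0.$$

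**Theorem 4 (Structure theorem).** *For every $C$ there is a $k$ such that, if a finite binary matrix $M$ and its complement $1-M$ are both $C$-certified, then $M$ is a Boolean function of $k$ equality matrices.*

## 4 Exposure Designs

Table 1 evaluates Theorem 3, with calculations in Appendix F. In the first row, $W=\int X(t)\,d\Psi$ is the exposed fraction and $p(t)=\int x(t)\,dG$ is the exposure prevalence. In the other rows $\Psi$ is uniform.

**Table 1.** Sample complexity at fixed $\delta$. The last three rows have $1<\Gamma\le\bar\Gamma$.

| Design | Residual contrast | Order of $n^*_\Gamma$ |
|---|---|---|
| Any design, $\Gamma=1$ | $\kappa(0)=\mathbb E[W(1-W)]-\operatorname{Var}_\Psi p$ | $1/(\epsilon^2\kappa(0))$ |
| $k\ge2$ equal periods, exposed by independent fair coins | $\asymp1$ for $r\le\sqrt k/8$; zero for $r\ge\sqrt k$ | $\epsilon^{-2}$ if $\epsilon\ge C\rho/\sqrt k$; infinite if $\epsilon\le c\rho/\sqrt k$ |
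| The same, with $k=4^j$ for a fraction $\propto4^{-\gamma j}$ of people ($j\ge1$, fixed $\gamma>0$) | $\asymp(1+r)^{-2\gamma}$ | $\epsilon^{-2}(1+\rho/\epsilon)^{2\gamma}$ |
| One risk window of fixed length, with a uniform start on a cycle | $e^{-\Theta(r)}$ as $r\to\infty$ | $e^{\Theta(\rho/\epsilon)}$ as $\epsilon\to0$ |

**Relation to classical SCCS theory.** The first row recovers the rate of Wei et al. when prevalence is constant. It also gives the price of an unknown age effect, which is the subtraction of $\operatorname{Var}_\Psi p$. The second and third rows both have $\mathbb E[W(1-W)]\asymp1$, as does the fourth for a fixed window. The classical contrast thus rates them alike, while under confounding their sample complexities are infinite, polynomial and exponential.

## 5 Related Work

**Time-varying confounding.** Farrington and Whitaker (2006) allow a nonparametric common age effect. Denz et al. (2026) cancel common time effects by pairing individuals, and our pilot estimator uses the same kind of cancellation. Kuang et al. (2017) regularize individual baselines, and Bots et al. (2025) study ways to detect the remaining bias. Definition 1 is in the style of the sensitivity models of Tan (2006) and Ding and VanderWeele (2016). Imprecise control of timing or assignment is known to identify effects under proportional-hazards or continuity assumptions (Abbring and van den Berg, 2003; Lee, 2008).

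The closest estimator is that of Armstrong, Weidner and Zeleneev (2023). Following Donoho (1994), they choose panel weights that balance variance against bias under a nuclear-norm bound. Program (3) follows that principle. Their model is linear and has an outcome in every cell of the panel. Ours is multiplicative, observes one event per person, and builds the matrix from the outcomes themselves.

**Mathematical tools.** Lemma 3(a) and its permanent expansion come from the broken-sample literature (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025; see also Han and Niles-Weed, 2024). Part (b) is what we add. Lemma 4 is a sampling bound of the type proved by Rudelson and Vershynin (2007). The last row of Table 1 reflects the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970).

When the certificates are $\{0,1\}$-valued, Theorem 4 is the idempotent Schur multiplier problem (Katavolos and Paulsen, 2005; Hambardzumyan, Hatami and Hatami, 2023). For that case see Goh and Hatami (2025) and Beke et al. (2026); we claim no novelty for it. Subtracting an average column to reduce a norm is an idea from this line of work, and our groups are the good sets of Malliaris and Shelah (2014). Confounded baselines take a continuum of values, so we give a proof that does not use integrality.

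## 6 Conclusion and Discussion

Under bounded time-varying confounding, identification and PACC learnability coincide for the SCCS, and the exposure design alone decides both. Identification strength controls the cost of learning, and residual contrast makes that cost explicit.

The model assumes one event per case, a common observation window, a constant multiplicative effect, and no effect of events on later exposure. We make no claim of computational efficiency. For $\Gamma\ge2$ the characterization is complete, but the two sides of Theorem 2 involve different strengths. Whether the formula of Theorem 3 extends to that range remains open.

## References

- Abbring, J. and van den Berg, G. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* 71.
- Armstrong, T., Weidner, M. and Zeleneev, A. (2023). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
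- Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131.
- Beke, C., Goh, M., Hatami, H., Jaffe, S. and Naylor, D. (2026). A characterization of idempotent Schur multipliers. Preprint.
- Bots, S. et al. (2025). Applying two approaches to detect unmeasured confounding due to time-varying variables in a self-controlled risk interval design. *Am. J. Epidemiol.* 194.
- Denz, R., Saatkamp, F., Meiszl, K. and Timmesfeld, N. (2026). The symmetric pair matching design. arXiv:2608.25979.
- Ding, P. and VanderWeele, T. (2016). Sensitivity analysis without assumptions. *Epidemiology* 27.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Farrington, C. P. (1995). Relative incidence estimation from case series for vaccine safety evaluation. *Biometrics* 51.
- Farrington, C. P. and Whitaker, H. (2006). Semiparametric analysis of case series data. *J. R. Stat. Soc. C* 55.
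- Goh, M. and Hatami, H. (2025). Block complexity and idempotent Schur multipliers. Preprint.
- Hambardzumyan, L., Hatami, H. and Hatami, P. (2023). Dimension-free bounds and structural results in communication complexity. *Israel J. Math.* 253.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited. arXiv:2503.14619.
- Katavolos, A. and Paulsen, V. (2005). On the ranges of bimodule projections. *Canad. Math. Bull.* 48.
- Kuang, Z., Peissig, P., Santos Costa, V., Maclin, R. and Page, D. (2017). Pharmacovigilance via baseline regularization with large-scale longitudinal observational data. *KDD*.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
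- Lee, D. (2008). Randomized experiments from non-random selection in U.S. House elections. *J. Econometrics* 142.
- Malliaris, M. and Shelah, S. (2014). Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.* 366.
- Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices. *J. ACM* 54.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101.
- Wei, M., Jha, S. and Page, D. (2025). PAC-Causal learnability: from identification to finite-sample guarantees. arXiv:2507.18903.

# Supplementary Materials

## A Preliminaries and Proof of the Lower Bounds

The set $\mathcal K$ is symmetric and closed under products and countable mixtures. It contains every function of one variable that is bounded by 1. In particular,

$$(1+a\mathcal K)(1+b\mathcal K)\subseteq1+\{(1+a)(1+b)-1\}\mathcal K.\tag{5}$$

Each $\mathcal B(J)$ is convex and weakly compact in $L^2$ of a product measure. Indeed, the pairs $(g,\lambda)$ form a weakly compact metrizable set on which $(g,\lambda)\mapsto g\otimes\lambda$ is weakly continuous, and $\mathcal B(J)$ is the set of barycenters of its image. The minima used in this paper are therefore attained.

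We also use a standard fact. If two unnormalized densities with respect to a probability measure are bounded below by a positive constant, the resulting laws satisfy $h^2\lesssim\|f_0-f_1\|_2^2$.

**Lemma 1.** *Let a no-effect law be proportional to $L\cdot(\alpha\otimes\psi)$, where $\alpha,\psi$ are probability measures.*

*(a) If $L\in\mathcal B([1/H,H])$, the law has strength at most $H^4$, and $dG_0/d\alpha,\ d\Psi_0/d\psi\in[H^{-2},H^2]$.*

*(b) If $L=e^F$ with $F\in\theta\mathcal K$ and $4(e^{4\theta}-1)\le(1-1/\Gamma)^2$, the law has a representation of strength at most $\Gamma$.*

*Proof.* (a) After normalization, every factor and every mixture of factors has density in $[H^{-2},H^2]$.

(b) Put $m_1=\int L\,d\psi$, $m_2=\int L\,d\alpha$ and $Z=\iint L$. All three lie in $[e^{-\theta},e^\theta]$. The density with respect to $G_0\otimes\Psi_0$ is $ZL/(m_1\otimes m_2)$, a product of four members of $1+(e^\theta-1)\mathcal K$. By (5) it equals $1+K$ with $K\in(e^{4\theta}-1)\mathcal K$.

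The kernel $K$ has mean zero in each variable, so centering the factors in its representation leaves it unchanged. Hence $K=a^2\int u_\omega\otimes v_\omega\,d\pi$, where $a^2=4(e^{4\theta}-1)$ and $u_\omega,v_\omega$ are centered and bounded by 1. Then $1+K$ is the average of $(1\pm au_\omega)\otimes(1\pm av_\omega)$ over $\omega$ and a common fair sign. These factors are probability densities with values in $[1/\Gamma,\Gamma]$. ∎

**Lemma 2.** *In a model of strength at most $\Gamma$ with effect $\beta$, the case marginals are within factors $e^{\pm2|\beta|}$ of $G_0,\Psi_0$. With respect to their product, the case law has density $e^{\beta\chi}L$, where*

$$L\in\mathcal B\big([\Gamma^{-1}e^{-2|\beta|},\Gamma e^{2|\beta|}]\big),\qquad L-1\in\{(1+\rho)e^{3|\beta|}-1\}\mathcal K.$$

*Proof.* Let $g_u,\lambda_u$ be the densities in Definition 1 and put $L_0=\int g_u\otimes\lambda_u\,d\mu$. This kernel integrates to 1 in each variable, and

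$$L_0-1=\int(g_u-1)\otimes(\lambda_u-1)\,d\mu\in\rho\mathcal K.$$

The partial integrals $m_1,m_2$ and the total integral $Z$ of $e^{\beta\chi}L_0$ therefore lie in $[e^{-|\beta|},e^{|\beta|}]$. The marginal densities are $m_1/Z$ and $m_2/Z$, and $L=ZL_0/(m_1\otimes m_2)$. Now apply (5). ∎

**Lower bounds in Theorems 2 and 3.** Let $\Gamma\le2$, $c=10^{-3}$ and $r=c\rho/\epsilon$. Let $R=\chi-a-b-F$ attain $\kappa(r)$. It is the double centering of $\chi-F$, so $|R|\le4(1+r)$. Consider

$$P_0=G\otimes\Psi\ \text{ with effect }0,\qquad P_1\propto e^{3\epsilon R}\,(G\otimes\Psi)\ \text{ with effect }3\epsilon.\tag{6}$$

The no-effect law of $P_1$ is proportional to $e^{3\epsilon(R-\chi)}(G\otimes\Psi)$. The exponent is bounded by $15\epsilon+12c\le1/3$, so the marginals are within a factor $e^{2/3}<2$ of $G,\Psi$.

The same law is proportional to $e^{-3\epsilon F}$ times a product measure. Lemma 1(b) applies with $\theta=3c\rho$, because $4(e^{12c\rho}-1)\le\rho/4\le(1-1/\Gamma)^2$. Both models thus belong to $\mathcal M_\Gamma$, and

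$$S_\Gamma(2\epsilon)\le h^2(P_0,P_1)\lesssim\epsilon^2\kappa(c\rho/\epsilon).$$

Also $h^2(P_0,P_1)\le1-e^{-1/3}<1/2$. Since $\mathcal M_\Gamma$ increases with $\Gamma$, (1) applies at every strength and gives both lower bounds. ∎

## B Two Sampling Lemmas

Under $\mathbb P_0$ and $\mathbb E_0$, all $2m$ variables $X_i,T_j$ are independent, with unchanged marginals.

**Lemma 3 (Equivariant weights do not overfit).** *Let $m\ge2$, and let the pairs $(X_i,T_i)$ be i.i.d. with density $q\in[1/H,H]$ with respect to the product of their marginals.*

*(a) If an event $E$ is invariant under separate permutations of the $X_i$ and of the $T_j$, then $\mathbb P(E)\lesssim_H\mathbb P_0(E)^{1/2}$.*

*(b) If $A$ is equivariant and $\|A\|_2\le1$ always, then*

$$\mathbb E\Big(\frac1m\sum_iA_{ii}-\langle A,q_m\rangle\Big)^2\lesssim_H\frac1m.$$

*Proof.* Let $\Lambda=\operatorname{per}(q_m)/m!$. Let $\Lambda^{ij}$ be the normalized permanent after deleting row $i$ and column $j$. Let $\Lambda^{ij,kl}$ be the normalized permanent after also deleting row $k$ and column $l$.

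**Step 1: orthogonal expansion.** Put $\bar q=q-1$, and let $\pi_{IJ}$ be the permanent of $\bar q_m$ on rows $I$ and columns $J$. Then

$$\Lambda=\sum_{d=0}^m\frac{(m-d)!}{m!}\sum_{|I|=|J|=d}\pi_{IJ}.$$

The $\pi_{IJ}$ are orthogonal under $\mathbb P_0$, because $\bar q$ has mean zero in each variable. Let $Q$ be the integral operator of $\bar q$ composed with its adjoint. Expanding a squared permanent gives $\mathbb E_0\pi_{IJ}^2=d!^2h_d$, where

$$h_d=\frac1{d!}\sum_{\sigma\in S_d}\ \prod_{\text{cycles }c\text{ of }\sigma}\operatorname{tr}Q^{|c|},\qquad \sum_{d\ge0}h_dz^d=\exp\sum_{\ell\ge1}\frac{z^\ell\operatorname{tr}Q^\ell}{\ell}.$$

The terms of order $d$ thus contribute exactly $h_d$ to $\mathbb E_0\Lambda^2$.

We have $\operatorname{tr}Q\le H^2$. Since $q-1/H$ is a nonnegative kernel with marginals $1-1/H$, we also have $\|Q\|\le(1-1/H)^2$. The generating function is therefore bounded in terms of $H$ at $z=1+1/H$, so $\sum_d(1+d^6)h_d\lesssim_H1$. Part (a) follows from $\mathbb P(E)=\mathbb E_0[\Lambda\mathbf 1_E]$ and Cauchy–Schwarz.

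**Step 2: a second difference.** For $i\ne k$ and $j\ne l$, put

$$\Xi_{ijkl}=\Lambda-\Lambda^{ij}-\Lambda^{kl}+\Lambda^{ij,kl}.$$

Its coefficient of $\pi_{IJ}$ is the coefficient in $\Lambda$ multiplied by

$$1-(\omega_1+\omega_2)\frac m{m-d}+\omega_1\omega_2\frac{m(m-1)}{(m-d)(m-d-1)}.$$

Here $\omega_1=\mathbf 1\{i\notin I,j\notin J\}$ and $\omega_2=\mathbf 1\{k\notin I,l\notin J\}$, and terms with a zero indicator are omitted.

Each fraction that occurs is $1+O(d^3/m)$, since $m/(m-d)\le d+1$ for $d<m$. The multiplier is therefore $O(d^3/m)$ unless $\omega_1=\omega_2=0$. In that case it equals 1, and this happens for at most a fraction $4d^2/m^2$ of the pairs $(I,J)$. By Step 1, $\mathbb E_0\Xi_{ijkl}^2\lesssim_Hm^{-2}$.

**Step 3: averaging over pairings.** Put $\tilde A=Aq_m$. Change measure to $\mathbb P_0$ and average over permutations of the $T_j$. By equivariance, the left side of (b) is the $\mathbb E_0$-expectation of

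$$\frac1{m^3}\sum_{ij}A_{ij}\tilde A_{ij}\Lambda^{ij}+\frac1{m^3(m-1)}\sum_{i\ne k,\,j\ne l}\tilde A_{ij}\tilde A_{kl}\Lambda^{ij,kl}+\frac1{m^4}\sum_{ijkl}\tilde A_{ij}\tilde A_{kl}(\Lambda-\Lambda^{ij}-\Lambda^{kl}).$$

Replacing one column changes a permanent by a factor of at most $H^2$. Expansion along a row then gives $\Lambda^{ij}\le H^3\Lambda$ and $\Lambda^{ij,kl}\le H^6\Lambda$.

Consequently, each of the following contributes $O_H(\Lambda/m)$: the first sum, the terms with $i=k$ or $j=l$, and the replacement of $m-1$ by $m$. Recall that $\mathbb E_0\Lambda=1$. What remains is

$$\frac1{m^4}\sum_{i\ne k,\,j\ne l}\tilde A_{ij}\tilde A_{kl}\Xi_{ijkl}\le H^2\Big(\frac1{m^4}\sum_{i\ne k,\,j\ne l}\Xi_{ijkl}^2\Big)^{1/2}.$$

Its expectation is $O_H(1/m)$ by Step 2. ∎

**Lemma 4.** *For $J\subseteq[-H,H]$, let $\sigma_J(F)=\max_{L\in\mathcal B(J)}\langle F,L\rangle$. For every $F\in L^2(G\otimes\Psi)$, under independent sampling from $G$ and $\Psi$,*

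$$\mathbb E_0|\sigma_J(F_m)-\sigma_J(F)|\le8H^2\|F\|_2/\sqrt m.$$

*Proof.* The function $\varphi(y)=\max_{g\in J}gy$ is $H$-Lipschitz and vanishes at 0, and

$$\sigma_J(F)=\sup_\lambda\int\varphi\Big(\int F(x,t)\lambda(t)\,d\Psi\Big)dG,$$

where $\lambda$ takes values in $J$. Replace $G$ by its empirical measure. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected absolute change is at most

$$4H^2\,\mathbb E_0\Big\|\frac1m\sum_i\xi_iF(X_i,\cdot)\Big\|_{L^1(\Psi)}\le\frac{4H^2\|F\|_2}{\sqrt m},$$

where the $\xi_i$ are fair signs. Condition on the $X_i$, repeat the argument for $\Psi$, and apply Jensen's inequality. ∎

## C Proofs of the Upper Bounds

Define $D(\mathcal L,r)=\min\{\|\chi L-K\|_2:L\in\mathcal L,\ K\in r\mathcal K\}$. In Proposition 1 the norm uses the product of the case marginals. By Lemma 2, using $G\otimes\Psi$ instead changes $D$ only by a constant factor.

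**Proposition 1.** *Let the cases have density $q=e^{\beta\chi}L\in[1/H,H]$ with respect to the product of their marginals, where $|\beta|\le2B$ and $L-1\in H\varrho\mathcal K$. Run (3) with $J\subseteq[-H,H]$ and $m\ge2$.*

*(a) $\mathbb E\,\Phi(\beta)^2\lesssim_{H,B}1$.*

*(b) For each $\alpha>0$ there are $c_\alpha,t_\alpha>0$, depending only on $(\alpha,H,B)$, with the following property. If $L\in\mathcal L$, $t\ge t_\alpha$ and $m\ge t^2/D(\mathcal L,\varrho t)^2$, then $\mathbb P(\hat s\ge c_\alpha t)\ge1-\alpha$.*

*Proof.* (a) The constraint gives $\|A\|_2\le\sqrt m$. By Lemma 3(b), applied to $Ae^{-\beta M}$, the variable $\Phi(\beta)$ is within $O(1)$ in mean square of $\langle A,L_m-1\rangle$. The latter is bounded in absolute value by $H\varrho\|A\|_\square\le H$.

(b) Write $D=D(\mathcal L,\varrho t)$. Let $R$ be the element of least norm in the convex set $\chi\mathcal L-\varrho t\mathcal K$. Then $\langle R,\chi L'-K\rangle\ge D^2$ throughout that set, so

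$$\min_{L'\in\mathcal L}\langle R\chi,L'\rangle\ge v:=D^2+\varrho t\|R\|_\square.$$

We have $D/\sqrt m\le D^2/t$. Lemma 4, with the intervals $[-1,1]$, $J$ and $\{1\}$, therefore gives

$$\mathbb E_0\big[\varrho\|R_m\|_\square+\|R_m\|_2/\sqrt m\big]\le9v/t,\qquad \mathbb E_0\big(v-s(R_m)\big)_+\lesssim_Hv/t.$$

Fix $\alpha'>0$. By Markov's inequality, except with $\mathbb P_0$-probability $\alpha'+O(1/t)$, the matrix $\alpha'tR_m/(9v)$ is feasible in (3) and has value at least $\alpha't/18$.

The optimal value is invariant under row and column permutations. For small $\alpha'$ and large $t$, Lemma 3(a) thus gives $\mathbb P(s(A)<\alpha't/18)\le\alpha/2$.

Finally, Lemma 3(b) applied to $AM$ shows that $\hat s$ is within $O(1)$ in mean square of $e^\beta\langle A,ML_m\rangle\ge e^{-2B}s(A)$. Chebyshev's inequality completes the proof. ∎

It suffices below to achieve success probability $3/4$. The median over $O(\log(1/\delta))$ independent batches then has success probability $1-\delta$.

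### C.1 Proof of Theorem 2

Put $H_0=\Gamma e^{2B}$, $\mathcal L=\mathcal B([1/H_0,H_0])$ and $\varrho=1$. Let $\hat\beta$ minimize $|\Phi|$ on $[-B,B]$. By (4),

$$|\hat s|\,|\hat\beta-\beta|\le2e^B|\Phi(\beta)|.$$

Lemma 2 verifies the hypotheses of Proposition 1. Take $t=C_1/\epsilon$ for a large constant $C_1\ge1$. The learner then has the $(\epsilon,\delta)$ guarantee once

$$n\gtrsim\frac{\log(1/\delta)}{\epsilon^2D^2},\qquad D=D(\mathcal L,C_1/\epsilon)\ \text{ in }L^2(G\otimes\Psi).\tag{7}$$

It remains to compare $D$ with identification strength. Let $L,K$ attain $D$ and put $\eta=1/(2H_0)$. Define $\beta_1\in(0,\epsilon]$ by $e^{\beta_1}-1=\eta^2\epsilon/(4C_1)$. For some $K_1\in\mathcal K$,

$$L':=L+(e^{\beta_1}-1)K=(L-\eta^2)+\eta^2(1+K_1/4).$$

Now $g\otimes\lambda-\eta^2=(g-\eta)\otimes\lambda+\eta\otimes(\lambda-\eta)$, and $1+K_1/4$ is a mixture of products $(1\pm u/2)\otimes(1\pm v/2)$ with $|u|,|v|\le1$. All these factors are bounded above and away from zero. Hence $L,L'\in\mathcal B([1/H_1,H_1])$ for a constant $H_1\ge H_0$.

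Consider the laws with densities proportional to $e^{\beta_1\chi}L$ and $L'$ with respect to $G\otimes\Psi$. By Lemma 1(a), they belong to $\mathcal M_{\Gamma'}$ for $\Gamma'=H_1^4$, with effects $\beta_1$ and 0. Their unnormalized densities differ by $(e^{\beta_1}-1)(\chi L-K)$. Since $\beta_1\asymp\epsilon$, we obtain $S_{\Gamma'}(c\epsilon)\lesssim\epsilon^2D^2$. Together with (7), this proves the theorem. ∎

### C.2 Proof of Theorem 3

**Step 1: a pilot estimate.** For two cases, let $Y=M_{11}+M_{22}-M_{12}-M_{21}$ and $p_d=\mathbb P(Y=d)$. Swapping their event times maps $\{Y=d\}$ to $\{Y=-d\}$. Since $|L_0-1|\le\rho<1$, for $d=1,2$ either $p_d=p_{-d}=0$ or

$$\Big|\log\frac{p_d}{p_{-d}}-d\beta\Big|\le2\log\frac{1+\rho}{1-\rho}\le C_2\rho.$$

In particular $p_d\asymp p_{-d}$. Under $(G\otimes\Psi)^{\otimes2}$ we have $\mathbb EY^2=4\kappa(0)$. The case law is comparable to $G\otimes\Psi$, so $p^*:=\max_{d\ne0}p_d\gtrsim\kappa(0)$.

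Use $C/(\epsilon^2\kappa(0))$ or more disjoint pairs. By Chebyshev's inequality, with probability $0.95$ all four frequencies $\hat p_d$ are within $c'\epsilon p^*$ of their means, where $c'$ is small when $C$ is large.

Choose $d\in\{1,2\}$ to maximize $\hat p_d+\hat p_{-d}$. On that event $p_{\pm d}\gtrsim p^*$. Let $\tilde\beta$ be $d^{-1}\log(\hat p_d/\hat p_{-d})$ clipped to $[-B,B]$, or 0 if this is undefined. Then

$$|\tilde\beta-\beta|\le C_2\rho+\epsilon/2.$$

If $C_2\rho\le\epsilon/2$, return $\tilde\beta$. This meets the claimed bound because $\kappa$ is nonincreasing. Otherwise $\rho>0$ and $|\tilde\beta-\beta|\le2C_2\rho$. Condition on the pilot.

**Step 2: thinning.** Put $\bar\rho=(\bar\Gamma-1)^2$ and $\rho_1=(1+\bar\rho)/2<1$. Choose $c_2>0$ with $(1+\bar\rho)e^{3c_2}-1\le\rho_1$. Place a grid of mesh at most $c_2\rho$ on $[\tilde\beta-2C_2\rho,\tilde\beta+2C_2\rho]\cap[-B,B]$, using $O(1)$ points.

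For each grid point $b$, take fresh cases and keep each with probability $e^{-bX(T)-B}\ge e^{-2B}$. With probability $0.95$, a total of $O(m)$ cases yields $m$ retained cases for every $b$. These are i.i.d. from (2), with the same no-effect law and with effect $\beta-b$.

By Lemma 2, their baseline kernels $L^{(b)}$ satisfy $L^{(b)}-1\in H\rho\mathcal K$ for a constant $H$. At the grid point $b^*$ nearest to $\beta$, we also have $L^{(b^*)}\in\mathcal L:=1+\rho_1\mathcal K$.

**Step 3: estimation.** Run (3) on each retained sample, with this $\mathcal L$ and $\varrho=\rho$. Let $\hat\beta$ minimize $\max_b|\Phi_b(\theta-b)|$ over $\theta\in[-B,B]$. By (4),

$$|\hat s_{b^*}|\,|\hat\beta-\beta|\le2e^{2B}\max_b|\Phi_b(\beta-b)|.$$

By Proposition 1(a), the right side is $O(1)$ with probability $0.95$. Apply Proposition 1(b) at $b^*$, with $\alpha=0.05$ and $t=C_1/\epsilon$ for large $C_1$. The error is at most $\epsilon$, with overall probability at least $0.8$, once $m\gtrsim\epsilon^{-2}D(\mathcal L,C_1\rho/\epsilon)^{-2}$.

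**Step 4: division.** For $L\in\mathcal L$, the geometric series gives $1/L\in(1-\rho_1)^{-1}\mathcal K$. Since $\chi-K/L=(\chi L-K)/L$,

$$D(\mathcal L,r)^2\ge(1-\rho_1)^2\,\kappa\big(r/(1-\rho_1)\big).$$

Substituting this into Step 3 proves the theorem. ∎

## D Proof of the Structure Theorem

Assume $C\ge1$. A family of subsets of a finite set is $C$-certified if its point-by-set incidence matrix is.

The *Littlestone dimension* of a family is the largest depth of a complete binary tree of membership queries in which every path is realized by a member. The empty family has dimension $-1$, and dimension 0 means that there is exactly one member. We use two standard facts.

- **Splitting.** If a nonempty family is split according to membership of a point, one part has smaller dimension. Otherwise the two trees could be joined into a deeper one.
- **Certificates bound dimension.** A $C$-certified family has dimension at most $4C^2$. To see this, follow a random path in a tree of depth $d$, with fair signs $\xi_k$, query points $i_k$ and realizing set $S$. Then $d/2\le\mathbb E\sum_k\xi_k\langle a_{i_k},b_S\rangle\le C\sqrt d$. The same argument applies with rows and columns exchanged.

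**Lemma 5 (Covering).** *Let $\mathcal S$ be a $C$-certified family of dimension at most $d$. There are a number $n_0=n_0(C,d)$ and a collection of sets, called atoms, such that:*

1. *each atom is contained in a member of $\mathcal S$;*
2. *each point lies in at most $n_0$ atoms;*
3. *each member of $\mathcal S$ is covered by at most $n_0$ atoms.*

*Proof.* We use induction on $d$, for all $C$ at once. The case $d\le0$ is trivial. For $d\ge1$, put

$$\eta=\big(4dC\,2^{4C^2}\big)^{-1},\qquad N=\lceil4\eta^{-d}\rceil.$$

A *group* is a subfamily of between 4 and $N$ distinct members in which every point lies in at most a fraction $\eta$, or at least a fraction $1-\eta$, of the members. Its *core* is the set of points of the second kind.

**Step 1: any $N$ distinct members contain a group.** While some point violates the condition, split at that point and keep the part of smaller dimension. Each split keeps more than a fraction $\eta$ of the members, and there are at most $d$ splits. At least $\eta^dN\ge4$ members remain.

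**Step 2: the induction hypothesis applies to the cores.** Suppose the cores realize every path of a tree of depth $d$. For each path, at least a fraction $1-d\eta$ of the corresponding group also follows it. This includes two distinct members, and a point separating them extends the path. We obtain a tree of depth $d+1$ for $\mathcal S$, which is impossible. The family of cores therefore has dimension at most $d-1$.

Next, the core of a group $\mathcal G$ consists of the points lying in at least $k=\lfloor|\mathcal G|/2\rfloor+1$ members. The $k$th elementary symmetric polynomial in the numbers $\langle a_i,b_S\rangle$, $S\in\mathcal G$, is thus at least 1 on the core and zero elsewhere. This polynomial is the inner product of $N^{-1/2}\bigoplus_{l=1}^Na_i^{\otimes l}$ with a vector of norm at most $C'=\sqrt N(2C)^N$. So the cores are $C'$-certified.

**Step 3: boundedly many cores cover each member, up to a sparse remainder.** A *record of level $t$* for $S\in\mathcal S$ is a pair $(\Omega,w)$, where $\Omega$ is a union of at most $(N+1)^t$ cores and

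$$\|w\|^2\le C^2-t/4,\qquad |\langle a_i,w-b_S\rangle|\le\varepsilon_t:=(2^t-1)\eta C\quad\text{for all }i\notin\Omega.$$

The pair $(\varnothing,b_S)$ is a record of level 0. Every record has $t\le4C^2$, and hence $\varepsilon_t\le1/4$. For each $S$, fix a record $(\Omega_S,w_S)$ of the highest possible level. Call $S\setminus\Omega_S$ the *remainder* of $S$.

We claim that no point lies in the remainders of $N$ members of the same level $t$. Suppose $i$ does. By Step 1, these members contain a group $\mathcal G$. Let $\bar w$ be the average of $w_S$ over $\mathcal G$. Then $\langle a_i,\bar w\rangle\ge1-\varepsilon_t$, so $\|\bar w\|^2\ge1/4$. It follows that

$$\frac1{|\mathcal G|}\sum_{S\in\mathcal G}\|w_S-\bar w\|^2=\frac1{|\mathcal G|}\sum_{S\in\mathcal G}\|w_S\|^2-\|\bar w\|^2\le C^2-\frac{t+1}4.$$

Choose $S\in\mathcal G$ whose term is at most this average. Let $\Omega$ be the union of the core of $\mathcal G$ and all the sets $\Omega_{S'}$, $S'\in\mathcal G$. It is a union of at most $(N+1)^{t+1}$ cores.

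A point $i'\notin\Omega$ lies in at most a fraction $\eta$ of $\mathcal G$, and $\langle a_{i'},b_{S'}\rangle=0$ for the other members. Hence $|\langle a_{i'},\bar w\rangle|\le\varepsilon_t+\eta C$, and

$$|\langle a_{i'},w_S-\bar w-b_S\rangle|\le2\varepsilon_t+\eta C=\varepsilon_{t+1}.$$

Thus $(\Omega,w_S-\bar w)$ is a record of level $t+1$ for $S$. This contradicts maximality and proves the claim. Every point therefore lies in at most $N(4C^2+1)$ remainders.

**Step 4: the atoms.** Take the atoms supplied by induction for the family of cores. Each lies in a core, and hence in a union of at most $N$ members of $\mathcal S$. Split it into at most $N$ disjoint pieces, each inside one member. These pieces and the remainders satisfy properties 1–3, with a bound depending only on $(C,d)$. ∎

**Proof of Theorem 4.** View the rows of $M$ as subsets of the column set. We use induction on the dimension $r\le4C^2$ of this family, with $C$ fixed. If $r=0$, all rows agree and $M$ is an equality matrix. Suppose $k$ equality matrices suffice for dimensions below $r$.

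For each column $j$, one of the row sets $\{i:M_{ij}=1\}$ and $\{i:M_{ij}=0\}$ has dimension below $r$. Call it $S_j$. Taking the direct sum of the two certificates shows that the family $\{S_j\}$ is $\sqrt2C$-certified. Apply Lemma 5 with $n_0=n_0(\sqrt2C,\lfloor8C^2\rfloor)$.

Every atom lies in some $S_j$. By induction, the restriction of $M$ to the rows of an atom is a Boolean function of $k$ equality matrices.

For $s,s'\le n_0$, let $E^{ss'}_{ij}=1$ if the $s$th atom containing $i$ is the $s'$th atom in the cover of $S_j$. Missing atoms never match. There are two cases.

- If $E^{ss'}_{ij}=0$ for all $s,s'$, then $i\notin S_j$. So $M_{ij}$ is determined by which side was chosen as $S_j$, and one equality matrix records that choice.
- If $E^{ss'}_{ij}=1$, then $(i,j)$ lies in a block of $E^{ss'}$ whose rows belong to one atom. Different blocks have disjoint row sets and disjoint column sets, so their representations can be glued into $k$ equality matrices. At most $2^{2^k}$ further equality matrices, each a union of blocks, record whether $(i,j)$ is in a block and which Boolean function that block uses.

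Hence $M$ is a Boolean function of $1+n_0^2(k+2^{2^k})$ equality matrices. ∎

## E Proof of the Zero–One Law

**(4) ⇒ (3).** PACC learnability implies identification.

**(3) ⇒ (2).** Suppose $\kappa(r)=0$, and let $1<\Gamma\le2$. Choose $\epsilon$ so small that $c\rho/\epsilon\ge r$. Then $R=0$ in (6), so two models with different effects have the same law. Identification fails in $\mathcal M_\Gamma$, and hence in every larger class.

**(2) ⇒ (1).** Suppose the design is a label design with parameter $k$. An equality matrix equals $\mathbb E[\xi_{\ell(i)}\xi_{\ell'(j)}]$ for independent fair signs indexed by labels, so it lies in $\mathcal K$. Disjunctive normal form then gives $M\in4^k\mathcal K$ almost surely. For every $F\in L^2(G\otimes\Psi)$, Lemma 4 yields

$$\langle F,\chi\rangle=\mathbb E_0\langle F_m,M\rangle\le4^k\,\mathbb E_0\|F_m\|_\square\longrightarrow4^k\|F\|_\square.$$

Since $\mathcal K$ is closed and convex, separation gives $\chi\in4^k\mathcal K$. Thus $\kappa(4^k)=0$.

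**(1) ⇒ (4).** Fix $\Gamma$ and $\epsilon$. By (7), it suffices to show that $D>0$. If $D=0$, then $\chi L=K$ almost everywhere, for some $L\in\mathcal B([1/H_0,H_0])$ and $K\in r\mathcal K$ with $r=C_1/\epsilon$.

For every $m$, almost surely, $H_0^2K_m$ is at least 1 where $M=1$ and zero elsewhere. Likewise, $H_0^2(L_m-K_m)$ is at least 1 where $M=0$ and zero elsewhere.

A matrix in $C\mathcal K$ has entries $\langle a_i,b_j\rangle_{L^2(\pi)}$ with $\|a_i\|\le1$ and $\|b_j\|\le C$. Both $M$ and $1-M$ are therefore $C$-certified with $C=H_0^2(H_0^2+r)$, which does not depend on $m$. By Theorem 4 the design is a label design, contradicting (1). ∎

## F Calculations for Table 1

**Common age effect.** The kernel $\chi-W$ has squared norm $\mathbb E[W(1-W)]$. It is the orthogonal sum of the double centering of $\chi$ and $p-\int p\,d\Psi$. This gives $\kappa(0)$.

**Independent periods.** Write $\chi=(1+\xi_l)/2$ in period $l$, where the $\xi_l$ are fair signs. The double centering $\tilde\chi=(\xi_l-\bar\xi)/2$ satisfies $1/8\le\|\tilde\chi\|_2^2\le1/4$. Cauchy–Schwarz gives $\|\tilde\chi\|_\square\le1/(2\sqrt k)$. Pairing the residual in Definition 2 with $\tilde\chi$ yields

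$$\sqrt{\kappa(r)}\ge1/4-r/\sqrt k.$$

For a standard Gaussian vector $z\in\mathbb R^k$,

$$\mathbb E_z[\operatorname{sign}(\xi^\top z)\operatorname{sign}z_l]=\tfrac2\pi\,\xi_l\arcsin k^{-1/2}.$$

Hence $\chi-1/2\in\sqrt k\,\mathcal K$, and $\kappa(r)=0$ for $r\ge\sqrt k$.

**Mixed resolutions.** Let the history record $j$. Each subpopulation with $2^j\ge8r$ contributes a constant times its mass to $\kappa(r)$. Those with $2^j\le r/2$ can all be fitted exactly, at total cost $\sum2^j\le r$. Both bounds give $\kappa(r)\asymp_\gamma(1+r)^{-2\gamma}$.

**Shifted schedules.** Let $X(t)=f(t-V)$ on $\mathbb R/\mathbb Z$, where $V$ is uniform and recorded. Put

$$\omega(r)=\min\Big\{\sum_{j\ne0}|\hat f_j-z_j|^2:\sum_{j\ne0}|z_j|\le r\Big\}.$$

Averaging over simultaneous shifts of $(V,t)$ is an $L^2$ contraction. It fixes $\chi$ and sends additive functions to constants. It sends $\mathcal K$ to functions of $t-V$ whose Fourier coefficients have absolute sum at most 1. Conversely, every sinusoid in $t-V$ of amplitude 1 lies in $2\mathcal K$. Therefore

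$$\omega(r)\le\kappa(r)\le\omega(r/2).$$

For a window of length $w\in(0,1)$, we have $|\hat f_j|=|\sin\pi jw|/(\pi|j|)$. Soft thresholding gives

$$\omega(r)=\sum_{j\ne0}\min(|\hat f_j|,\theta)^2,\qquad\text{where}\quad\sum_{j\ne0}(|\hat f_j|-\theta)_+=r.$$

Of any two consecutive indices, one has $|\sin\pi jw|\gtrsim_w1$. As $\theta\to0$, it follows that $r\asymp_w\log(1/\theta)$ and $\omega(r)\asymp_w\theta$. Hence $\kappa(r)=e^{-\Theta(r)}$. ∎
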